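# The Computational Price of Optimal Best-Policy Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In best-policy identification, a learner queries a simulator of a tabular Markov decision process until it can name the optimal policy with error probability at most $\delta$. The instance-dependent lower bound $T^*\log(1/\delta)$ involves a non-convex program, and the usual way to obtain an efficient algorithm is to relax it. We show that the resulting loss is unavoidable. Without a limit on computation, the bound is attained up to a factor $1+\varepsilon$ once $\log(1/\delta)$ is polynomially large. Under the randomized exponential time hypothesis, no polynomial-time learner achieves this even up to polylogarithmic factors. Under the planted clique conjecture, none achieves it up to a factor $H^{1/12-\varepsilon}$, where $H$ is the effective horizon. Both results hold with two actions. We also give a polynomial-time learner that loses a factor $O(AH^{7/2})$ with $A$ actions, whatever the number of states and the gaps. The hard instances resemble a multi-fidelity problem, with absorbing states as the expensive fidelity.

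## 1 Introduction

In a discounted Markov decision process (MDP) with a generative model, a learner selects a state-action pair in each round and observes a reward and a next state. *Best-policy identification* asks it to stop early and return the optimal policy with probability at least $1-\delta$. For near-optimal policies, worst-case sample complexities are attained by efficient algorithms [3]. Much less is known about adapting to the instance.

Al Marjani and Proutiere [1] proved that about $T^*(\phi)\log(1/\delta)$ samples are necessary on an MDP $\phi$, where $T^*(\phi)$ is the value of a game between an allocation of samples and an alternative MDP. In bandits this game is easy to solve, and solving it gives an optimal algorithm [8]. In MDPs the alternatives form a non-convex set, so [1] and later works [2, 16] optimize an upper bound on $T^*$ instead. To our knowledge, it has remained open whether an efficient algorithm can match $T^*$, even up to a constant.

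We borrow the viewpoint of sampling costs from the analysis of multi-fidelity bandits by Poiani et al. [14]. They measure evidence per unit of cost. When an accurate source is too expensive to sample, the alternative can move its mean freely within an interval, and a tight bound must let it combine this move with moves on other arms. In their model the best combination is found by a one-dimensional search, which yields an efficient optimal algorithm.

An MDP has such costs even though all its samples count equally. Ruling out a leak of probability $1/H$ from an absorbing state takes about $H$ samples, so the value of that state is an expensive source. Each expensive value can again move within an interval, but the transition matrix now mixes these moves. Finding the best combination becomes a sparse operator norm problem, and we show that a near-optimal learner has to solve it.

**Contributions and organization of the paper.** Section 2 defines the setting. Section 3 shows that $T^*$ is statistically attainable at polynomially large $\log(1/\delta)$, and that efficient algorithms cannot approach it there. Section 4 gives an efficient algorithm whose loss depends only on the horizon and the number of actions. For two actions, and under the planted clique conjecture, the price of efficiency is therefore $H^{\Theta(1)}$. All proofs are in the appendix.

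**Additional related works.** Efficient optimal identification is possible in combinatorial semi-bandits [18] and for thresholding in game trees [12]. Computational-statistical gaps in reinforcement learning are known with linear function approximation [9], where the state space is exponentially large. Our MDPs are explicit tables. Planted clique was used earlier to prove hardness of sparse principal component detection [5] and of certifying restricted isometry [19], and our use of it follows that line of work.

## 2 Background

A model $\phi$ has $S$ states, $A\ge2$ actions and a known discount $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. Querying a pair $w=(s,a)$ returns a Bernoulli reward and an independent next state, with joint law $\nu_w$. The supports of the transitions are unknown. Let $\mathcal M^*$ be the set of models with a unique optimal policy.

Fix $\phi\in\mathcal M^*$ with optimal policy $\pi$. For any model $\psi$, we denote by $V_\psi$ and $Q_\psi$ the value functions **of $\pi$** in $\psi$, and set $\mathrm{Adv}_\psi(s,a)=Q_\psi(s,a)-V_\psi(s)$. The letter $z$ always denotes a pair $(s,a)$ with $a\ne\pi(s)$. Its gap is $\Delta_z=-\mathrm{Adv}_\phi(z)$, and $\Delta_{\min}=\min_z\Delta_z$. The models in which $\pi$ is not optimal form the set
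$$\mathrm{Alt}(\phi)=\{\psi:\mathrm{Adv}_\psi(z)>0\text{ for some }z\}.$$

Let $\nu'_w$ be the laws of $\psi$ and $\kappa_w(\phi,\psi)=\mathrm{KL}(\nu_w\|\nu'_w)$. For an allocation $N\in\mathbb R_+^{SA}$, define
$$F(N,\phi)=\inf_{\psi\in\mathrm{Alt}(\phi)}\langle N,\kappa(\phi,\psi)\rangle,\qquad T^*(\phi)=\inf\{\|N\|_1:F(N,\phi)\ge1\}.$$
We call $N$ *feasible* if $F(N,\phi)\ge1$.

A strategy consists of a sampling rule, a stopping time $\tau_\delta$ and a decision rule. It is *$\delta$-correct* if, in every model, it stops with a non-optimal policy with probability at most $\delta$. Such a strategy satisfies $\mathbb E_\phi[\tau_\delta]\ge T^*(\phi)\log(1/(2.4\delta))$ [1].

**Definition 2.1.** Let $\alpha=\alpha(S,A,H)\ge1$. A strategy is *$\alpha$-optimal* if it is $\delta$-correct and there is a polynomial $P$ such that, for all $\phi\in\mathcal M^*$,
$$\log(1/\delta)\ge P(S,A,H,1/\Delta_{\min})\quad\Longrightarrow\quad\mathbb E_\phi[\tau_\delta]\le\alpha\,T^*(\phi)\log(1/\delta).$$
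It is *efficient* if it is a randomized algorithm whose first $t$ rounds take time polynomial in $S,A,H,t$ and the bit lengths of $\gamma$ and $\delta$.

The degree of $P$ is arbitrary. By Lemma B.3, any bound of the form $\alpha T^*\log(1/\delta)+\mathrm{poly}\cdot\log^c(1/\delta)$ with $c<1$ implies $2\alpha$-optimality. Some condition on $\delta$ is needed for computation to matter, because in the limit $\delta\to0$ a learner can spread an exhaustive search over its rounds.

**Additional notation.** Let $d^w$ be the discounted occupancy measure on pairs in $\phi$ when starting with $w$ and then following $\pi$. Its mass is $H$. We write $d^s=d^{(s,\pi(s))}$, and $D^z=d^z-d^s$ for $z=(s,a)$. We set $f_\psi(r,s')=r+\gamma V_\psi(s')\in[0,H]$ and $\sigma_w^2=\mathrm{Var}_{\nu_w}(f_\phi)$. Two models are *$\zeta$-close* if all their mean rewards and transition probabilities differ by at most $\zeta$.

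## 3 On the computational complexity of best-policy identification

### 3.1 Lower bound for efficient algorithms

We first check that Definition 2.1 poses no statistical obstacle.

**Proposition 3.1.** *For every $\varepsilon>0$, there is a $(1+\varepsilon)$-optimal strategy.*

Our main result uses either of two standard hypotheses. The *randomized exponential time hypothesis* (rETH) states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{cv})$. The *planted clique conjecture* concerns the random graph $G(v,1/2)$. It states that, for every $\varepsilon>0$, no randomized polynomial-time test detects a randomly planted clique of size $\lceil v^{1/2-\varepsilon}\rceil$ with both error probabilities at most $1/3$.

**Theorem 3.2.** *The following statements hold even for models with $A=2$ and $S\le2H$.*

1. *Under rETH, no efficient algorithm is $O(\exp(\log^cH))$-optimal, for any $c\in(0,1/2)$.*
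2. *Under the planted clique conjecture, no efficient algorithm is $O(H^{1/12-\varepsilon})$-optimal, for any $\varepsilon\in(0,1/12)$.*

The first statement excludes every factor polylogarithmic in $S$, $A$ and $H$. The proof also shows that no polynomial-time procedure finds a feasible allocation whose mass is within these factors of $T^*$. Hence no tractable relaxation that outputs feasible allocations can be tight.

**Comparison to previous work.** Al Marjani and Proutiere [1] show that their program is non-convex, which leaves open whether it can be solved. Boone and Maillard [6] prove hardness of problems attached to the regret lower bound over structured classes of communicating MDPs. Wiesemann et al. [20] prove hardness of robust policy evaluation when the uncertainty set is part of the input. These results concern particular optimization problems. Theorem 3.2 bounds the number of samples of every efficient learner, and it holds in the unstructured tabular class.

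### 3.2 Absorbing states as an expensive fidelity

For $B\in[-1,1]^{m\times n}$ and an integer $1\le K\le n$, let
$$\|B\|_{(K)}=\max\big\{\|Bx\|_2/\sqrt m:\ \|x\|_\infty\le1,\ \|x\|_1\le K\big\}.$$
By convexity, the maximum is attained at some $x\in\{-1,0,1\}^n$ with at most $K$ nonzero entries. We assume that each column of $B$ sums to zero. Stacking $B$ on $-B$ ensures this and preserves the norm. Given a level $\lambda>0$, set
$$H=\lceil n+nK/\lambda^2+K(K+m)\rceil.\tag{1}$$

**Theorem 3.3.** *Suppose that an efficient algorithm is $\alpha(H)$-optimal on models with $A=2$ and $S\le2H$, where $\alpha$ is polynomially bounded and computable in time polynomial in $H$. Then there is a randomized test, running in time polynomial in $H$ and the input size, that with probability at least $3/4$*

- *accepts if $\|B\|_{(K)}\le\lambda$, and*
- *rejects if $\|B\|_{(K)}\ge\rho\lambda$, where $\rho=C_0\,\alpha(H)^{3/2}\log_2(2n)$ and $C_0$ is a universal constant.*

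The test runs the learner on the following models. For a nonempty $J\subseteq[n]$, let
$$T=H(1+|J|/K),\qquad\Delta=H/T,\qquad\xi=1/\lceil\lambda\sqrt T\rceil.$$
By (1), $\lambda^2T\ge|J|^2$. Hence $\xi|J|\le1$ and $\xi\lambda\sqrt T\in[1/2,1]$. In the model $\phi_J$, action 1 behaves as follows.

| State | Mean reward | Next state |
|---|---|---|
| start $s_0$ | $1$ | a uniformly chosen row state |
| row $u\in[m]$ | $1/2$ | $(j,\pm)$ with probability $\xi(1\pm B_{uj})/2$ for each $j\in J$, otherwise $\top$ |
| column $(j,\pm)$, $j\in J$ | $1/2$ | itself |
| $\top$ | $1$ | itself |
| $\bot$ | $1/4$ | itself |

At $s_0$, action 2 has mean reward $1-\Delta$ and the same transition as action 1. Elsewhere it has reward $0$ and leads to $\bot$.

The policy $\pi\equiv1$ has value at least $H/4=V(\bot)$ everywhere. It is therefore the unique optimal policy, with gap $\Delta\ge1/(n+1)$ at $s_0$ and gaps at least $1/4$ elsewhere. Moreover $S\le2n+m+3\le2H$.

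A budget of order $T$ leaves the alternative free to move about $K$ column values by order $H$. This alone does not change the best action, because both actions at $s_0$ lead to the same rows. It does spread out the row values, and the alternative can then tilt action 2 towards the better rows. The norm $\|B\|_{(K)}$ measures how large this spread can be.

**Lemma 3.4.** *If $\|B\|_{(K)}\le\lambda$, then $T^*(\phi_J)\le5000\,T$.*

**Lemma 3.5.** *Let $C\ge1$ and $\|N\|_1\le CT$. Let $N_j$ be the total weight of action 1 at $(j,+)$ and $(j,-)$, and let $L$ consist of the $\lceil|J|/2\rceil$ indices of $J$ with smallest $N_j$. Suppose that some $x\in\{-1,0,1\}^n$, with at most $K$ nonzero entries, all in $L$, satisfies $\|Bx\|_2/\sqrt m\ge4800\,C^{3/2}\lambda$. Then $N$ is not feasible for $\phi_J$.*

A large norm need not make $T^*$ large, since an allocation can concentrate on the few dangerous columns. However, a small feasible allocation certifies the half of the columns that it samples least. The test removes that half and runs the learner again.

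## 4 The linearized design algorithm

We now bound the price of efficiency from above. Let $p(\cdot\mid w)$ be the transition law in $\phi$, and define
$$a^z_w=\frac{2(D^z_w\sigma_w)^2}{\Delta_z^2},\qquad E^z=\sum_{w,s}|D^z_w|\,p(s\mid w)\,d^s,\qquad g=\lceil\sqrt H\rceil\sum_z\frac{4H|D^z|+E^z}{\Delta_z}.$$
Since $\|D^z\|_1\le2H$ and $\|E^z\|_1\le2H^2$, we have $\|g\|_1\le20H^{5/2}\sum_z\Delta_z^{-1}$. For $N>0$, set
$$v_\phi(N)=\max_z\sum_w\frac{a^z_w}{N_w},\qquad\Phi_\phi(N)=\sqrt{v_\phi(N)}+\max_w\frac{g_w}{N_w}.$$
The first term of $\Phi_\phi$ controls the linear response of the advantages to a change of model. The second controls the nonlinear effects, including those used in Section 3.

> **Algorithm 1.** For phases $i=1,2,\dots$, let $\Lambda_i=\lceil\log(1/\delta)\rceil+i$ and $\beta_i=\Lambda_i+SA(S+1)\lceil\log(1+\Lambda_i^2)\rceil$.
>
> 1. Draw $\lceil\sqrt{\Lambda_i}\rceil$ fresh samples of each pair and form their empirical model $\tilde\phi$. If $\tilde\phi\notin\mathcal M^*$, end the phase.
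> 2. Let $N=\mathrm{Design}(\tilde\phi)$ and $n_w=\lceil\beta_iN_w+\sqrt{\Lambda_i}\rceil$. If $\sum_wn_w>\Lambda_i^2$, end the phase.
> 3. Draw $n_w$ fresh samples of each pair $w$ and form their empirical model $\hat\phi$.
> 4. If $\hat\phi\in\mathcal M^*$ and $\mathrm{Check}(\hat\phi,(n_w/\beta_i)_w)$ accepts, stop and return the optimal policy of $\hat\phi$.

**Sampling rule.** Fix $\varepsilon\in(0,1/12]$. The routine Design computes a feasible point $x$, optimal up to a factor $1+\varepsilon$, of the convex program
$$\min\{\|x\|_1:\ x\ge\mathbf 1,\ v_{\tilde\phi}(x)\le1\}.\tag{2}$$
It returns $N=(1+4\varepsilon)x+(\tilde g+\mathbf 1)/\varepsilon$, where $\tilde g$ is the vector $g$ of the model $\tilde\phi$.

**Stopping and decision rule.** The routine $\mathrm{Check}(\hat\phi,N)$ accepts if $\Phi_{\hat\phi}(N)\le1$. This is a sufficient condition for passing the generalized likelihood ratio test, and it requires no search over alternatives.

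### 4.1 Theoretical guarantees

**Theorem 4.1.** *Algorithm 1 is efficient and $\delta$-correct. There are a universal constant $C$ and a polynomial $P$ such that, for $\phi\in\mathcal M^*$ and $\log(1/\delta)\ge P(S,A,H,1/\Delta_{\min},1/\varepsilon)$,*
$$\frac{\mathbb E_\phi[\tau_\delta]}{\log(1/\delta)}\le(1+C\varepsilon)\,T^*(\phi)+\frac{CH^{5/2}}{\varepsilon}\sum_z\frac1{\Delta_z}.$$
*In particular, with $\varepsilon=1/12$ the algorithm is $O(AH^{7/2})$-optimal.*

The additive term is linear in the inverse gaps. It is thus of lower order when the gaps are small and $T^*$ grows with their inverse squares.

**Comparison with existing algorithms.** The guarantee of [1] contains a term proportional to $S/\Delta_{\min}^2$. When only one gap is small, Lemma B.3 shows that this term can exceed $T^*$ by a factor of order $S$ at fixed $H$. Our ratio does not depend on $S$.

Several ingredients of the algorithm are borrowed. Zhu et al. [21] derive allocation programs like (2) from a central limit theorem. Narang et al. [13] use differences of occupancy measures in the episodic setting. Separating exploration from verification follows Karnin [10]. What we add is the correction $g$, which makes the linearized program comparable to $T^*$ in both directions.

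### 4.2 Approximating the characteristic time

**Lemma 4.2.** *Let $\phi\in\mathcal M^*$.*

1. *If $\Phi_\phi(N)\le1$, then $\langle N,\kappa(\phi,\psi)\rangle>1$ for every $\psi\in\mathrm{Alt}(\phi)$.*
2. *If $N^*$ is feasible and $\varepsilon\in(0,1/12]$, then $v_\phi(N^*+g/\varepsilon+\mathbf 1)\le1+6\varepsilon$.*

**Computational complexity remark.** The empirical models have rational entries of polynomial bit length. Their optimal policies and the coefficients $a$ and $g$ are obtained by linear programming and matrix inversion. The ellipsoid method solves (2) to the required accuracy. Each phase therefore takes polynomial time.

## 5 Conclusions

The characteristic time of best-policy identification is statistically attainable, but under standard hypotheses efficient algorithms cannot come close to it. For two actions, the planted clique conjecture places the best efficient ratio between $H^{1/12-\varepsilon}$ and $O(H^{7/2})$.

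We have not determined the exponent, nor whether the factor $A$ is needed. Our hardness result concerns learning and finding feasible allocations. It does not show that the number $T^*$ alone is hard to approximate. It also does not exclude efficient algorithms that are optimal as $\delta\to0$. It shows that they need superpolynomial $\log(1/\delta)$ to reach that regime.

## A Table of symbols

| Symbol | Meaning |
|---|---|
| $\nu_w,\nu'_w,\kappa_w$ | Laws of the pair $w$ in $\phi$ and $\psi$, and their divergence |
| $V_\psi,Q_\psi,\mathrm{Adv}_\psi$ | Values and advantages of the fixed policy $\pi$ in $\psi$ |
| $F,T^*$ | Evidence provided by an allocation, and characteristic time |
| $d^w,D^z$ | Occupancy measure and occupancy difference |
| $\phi_J,T,\Delta,\xi$ | Hard model and its parameters |
| $a,g,v_\phi,\Phi_\phi$ | Coefficients and criteria of the linearized design |

## B Auxiliary lemmas

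Unrolling the Bellman equation of $\pi$ gives, for any two models,
$$Q_\psi(y)-Q_\phi(y)=\sum_wd^y_w\,(\nu'_w-\nu_w)f_\psi,\tag{3}$$
where $\nu f$ denotes the integral of $f$. We also use
$$-\log(1+x)\le-x+\frac{x^2}{2(1-|x|)}\qquad(|x|<1).\tag{4}$$
The next facts are standard. See [17] for inequalities like (a).

**Lemma B.1.** *Let $k=\mathrm{KL}(\nu\|\nu')$.*

*(a) If $f$ takes values in an interval of length $b$, then $|(\nu'-\nu)f|\le\sqrt{2k\,\mathrm{Var}_\nu f}+bk$.*

*(b) The mass of $\nu'$ outside the support of $\nu$ is at most $k$.*

*(c) Replacing $\nu'$ by $(1-t)\nu'+t\nu''$, with $t\le1/2$, increases $k$ by at most $2t$.*

*(d) For every pair $y$, $|Q_\psi(y)-Q_\phi(y)|\le H\sqrt{\langle d^y,\kappa\rangle/2}$.*

*Proof.* For (a), center $f$ so that $\nu f=0$, and let $\eta=1/(b+s)$ with $s>0$. The variational formula for the divergence and (4) give
$$k\ge\nu\log(1-\eta f)-\log(1-\eta\,\nu'f)\ge-\frac{\eta^2\,\mathrm{Var}_\nu f}{2(1-\eta b)}+\eta\,\nu'f.$$
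Thus $\nu'f\le(b+s)k+\mathrm{Var}_\nu f/(2s)$. Optimize over $s$, and repeat with $-f$.

Part (b) follows from $k\ge-\log\nu'(\mathrm{supp}\,\nu)$, and (c) from $-\log(1-t)\le2t$.

For (d), stop the trajectory after step $G$, where $G$ is independent and $\mathbb P(G\ge t)=\gamma^t$. Then $Q(y)$ is $H$ times the mean of the last reward. By the chain rule, the divergence between the two laws of the stopped trajectory is $\langle d^y,\kappa\rangle$. Pinsker's inequality concludes. ∎

**Lemma B.2.** *Let $z=(s,a)$, $y=(s,\pi(s))$ and $t\in(0,1/2]$, and suppose that $\mathrm{Adv}_\psi(z)\le1/4$. One can modify $\psi$ at $z$ or at $y$ so that $\mathrm{Adv}_\psi(z)$ increases by at least $t/(4H)$, while the divergence from any fixed model increases by at most $4t$ at that pair.*

*Proof.* Let $V_{\max}=\max_{s'}V_\psi(s')$. Suppose first that $1+\gamma V_{\max}-Q_\psi(z)\ge1/2$. With weight $t$, mix the reward of $z$ with the constant $1$, and mix its transition with a move to a maximizing state. This leaves $V_\psi$ unchanged and raises $Q_\psi(z)$ by at least $t/2$.

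Otherwise $V_\psi(s)\ge Q_\psi(z)-1/4>\gamma V_{\max}+1/4$, so the mean reward of $y$ exceeds $1/4$. Multiply it by $1-t$. The occupancy measures of $\psi$ satisfy $d^z_y\le\gamma d^y_y$ and $d^y_y\ge1$. The advantage therefore rises by at least $(t/4)(d^y_y-d^z_y)\ge t/(4H)$.

In both cases Lemma B.1(c) bounds the change in divergence. ∎

**Lemma B.3.** *For $\phi\in\mathcal M^*$,*
$$\frac1{32AH}\sum_z\frac1{\Delta_z}\le T^*(\phi)\le8H^3\sum_z\frac1{\Delta_z^2}.$$

*Proof.* By Lemma B.1(d), the allocation $\sum_{z=(s,a)}4H^2(d^z+d^s)/\Delta_z^2$ is feasible. This gives the upper bound.

For the lower bound, fix $z=(s,a)$ and $y=(s,\pi(s))$. If $\Delta_z\le1/(16H)$, apply Lemma B.2 to $\phi$ with $t=8H\Delta_z$. Otherwise, give $z$ and $y$ the average of their transition laws and the average of their mean rewards. This costs at most $2\log2$ at each pair. Then move the two rewards slightly apart in favor of $z$.

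In both cases we obtain an alternative that differs from $\phi$ only at $z$ and $y$, with $\kappa_z,\kappa_y\le32H\Delta_z$. Every feasible $N$ thus satisfies $N_z+N_y\ge1/(32H\Delta_z)$. Sum over $z$. ∎

**Lemma B.4.** *For $t\in(0,1/2]$ there is $\zeta\ge1/\mathrm{poly}(S,H,1/t)$ with the following property. If $\phi_1,\phi_2\in\mathcal M^*$ are $\zeta$-close and share their optimal policy, then $F(N,\phi_2)\ge F(N,\phi_1)-9t\|N\|_1$ for all $N$.*

*Proof.* The two models have the same alternatives. Take one, $\psi$. Applying Lemma B.2 if necessary, make some advantage at least $t/(4H)$. Then mix every reward and transition law with the uniform law, with weight $\eta=t/(16H^3)$. By (3), advantages move by at most $2\eta H^2=t/(8H)$. The resulting model $\psi'$ is therefore still an alternative, and $\kappa_w(\phi_2,\psi')\le\kappa_w(\phi_2,\psi)+8t$.

All reward and transition probabilities of $\psi'$ are at least $\eta/(S+2)$. For $\zeta\le1/e$, this gives
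$$|\kappa_w(\phi_1,\psi')-\kappa_w(\phi_2,\psi')|\le(S+2)\,\zeta\log\frac{S+2}{\eta\zeta},$$
which is at most $t$ for an inverse polynomial $\zeta$. Hence $F(N,\phi_1)\le\langle N,\kappa(\phi_2,\psi)\rangle+9t\|N\|_1$. ∎

## C Computational lower bound: proofs

### C.1 Proof of Lemma 3.4

Consider the allocation $N$ with the following weights:

- $1000T$ on each action of $s_0$, and $1000H$ on each action of $\bot$;
- $50T/m$ on action 1 of each row state;
- $50H/K$ on action 1 of each column state and of $\top$;
- $100K$ on each remaining pair.

Since $K(K+m)\le H\le T$, we have $\|N\|_1\le5000T$. Let $\psi$ satisfy $\langle N,\kappa\rangle\le1$. We show that no advantage in $\psi$ is positive, which implies that $N$ is feasible. Write $V=V_\psi$ and $\kappa_s=\kappa_{(s,1)}$, and let $q_s$ be the transition law of action 1 in $\psi$. Note that $\gamma\ge1/2$.

*Step 1: states other than $s_0$.* Action 1 has weight at least $50$ everywhere. By Pinsker's inequality, its mean reward in $\psi$ is at least $0.4$ at every $s\ne\bot$. Lemma B.1(d) gives $V(\bot)\in[0.2H,0.3H]$.

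If the minimum of $V$ were attained at some $s\ne\bot$, the Bellman equation would make it at least $0.4H$, a contradiction. Thus $W=V-V(\bot)$ is nonnegative, and
$$W(s)\ge0.1+\gamma\,q_sW\qquad(s\ne\bot).$$
If $s$ is a column state or $\top$, Lemma B.1(b) gives $q_s(s)\ge1-\kappa_s$, so
$$W(s)\ge\frac{0.1}{1/H+\kappa_s}\ge\frac H{20K}.$$
For a row state $u$, it follows that $W(u)\ge\gamma(1-\kappa_u)H/(20K)\ge H/(50K)$.

Lemma B.1(b) also gives $Q_\psi(s,2)\le\gamma V(\bot)+H\kappa_{(s,2)}$ for $s\ne s_0$. For $s\ne\bot$, this is at most $V(\bot)+H/(100K)<V(s)$. For $s=\bot$, it is at most $V(\bot)-0.2+0.001<V(\bot)$.

*Step 2: column values.* For a column state $c$, let $X_c=V(c)-H/2\in[-H/2,H/2]$. The Bellman equation gives $|X_c|\le\sqrt{\kappa_c/2}+\gamma|X_c|+\kappa_cH/2$. We have $\sum_c\kappa_c\le K/(50H)$, and there are at most $2H$ column states. By Cauchy–Schwarz,
$$\sum_c|X_c|\le H\sum_c\sqrt{\kappa_c/2}+\frac{H^2}2\sum_c\kappa_c\le H\sqrt{K/50}+\frac{HK}{100}\le HK.$$
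Set $x_j=(X_{(j,+)}-X_{(j,-)})/(2H)$ for $j\in J$, and $x_j=0$ otherwise. Then $\|x\|_\infty\le1$ and $\|x\|_1\le K$, so $\|Bx\|_2\le\lambda\sqrt m$.

*Step 3: row values.* For a constant $c_0$ that does not depend on $u$,
$$V(u)=c_0+\gamma\xi H\,(Bx)_u+(\nu'_{(u,1)}-\nu_{(u,1)})f_\psi.$$
Over a uniform $u$, the middle term has root mean square at most $\xi H\lambda\le H/\sqrt T$. By Pinsker's inequality, the last term is at most $H\sqrt{\kappa_u/2}$ in absolute value. Since $\sum_u\kappa_u\le m/(50T)$, its root mean square is at most $0.1H/\sqrt T$. Hence $V(u)$ has standard deviation at most $1.1H/\sqrt T$.

*Step 4: the start state.* Under either law $\nu_{(s_0,a)}$, the variance of $f_\psi$ is at most $\Delta+1.21H^2/T\le3H^2/T$. Lemma B.1(a) yields
$$\big|(\nu'_{(s_0,a)}-\nu_{(s_0,a)})f_\psi\big|\le\big(\sqrt{0.006}+0.001\big)\frac HT<\frac\Delta2.$$
Since $\nu_{(s_0,1)}f_\psi-\nu_{(s_0,2)}f_\psi=\Delta$, we conclude that $\mathrm{Adv}_\psi(s_0,2)<0$. ∎

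### C.2 Proof of Lemma 3.5

Let $\ell=\|Bx\|_2/\sqrt m$ and $\chi=Bx/\ell$. The entries of $\chi$ have mean $0$, mean square $1$ and absolute value at most $\sqrt m$. Set $\theta=1/(24C)$ and $t=1/(2\sqrt{CT})$, so that $|t\chi_u|\le1/2$. Obtain $\psi$ from $\phi_J$ by two changes.

1. For each $j$ with $x_j\ne0$, action 1 at $(j,\mathrm{sign}\,x_j)$ moves to $\top$ with probability $\theta/H$.
2. Action 2 at $s_0$ moves to row $u$ with probability $(1+t\chi_u)/m$.

*The model $\psi$ is an alternative.* The value of each modified column state increases by
$$G=\frac{\gamma\theta H}{2(1+\gamma\theta)}\ge\frac{\theta H}6.$$
Hence $V_\psi(u)$ equals a constant plus $\gamma\xi G(Bx)_u/2$. Using $\theta\ell\ge200\sqrt C\lambda$, we get
$$\mathrm{Adv}_\psi(s_0,2)+\Delta=\frac{\gamma^2t\,\xi G\ell}2\ge\frac{t\,\theta H\ell}{96\lambda\sqrt T}\ge\frac{100}{96}\,\Delta>\Delta.$$

*The allocation does not rule it out.* By (4), the second change has divergence at most $t^2$. It contributes at most $CTt^2=1/4$ to $\langle N,\kappa\rangle$.

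Each $j\in L$ satisfies $N_j\le2\|N\|_1/|J|$. Therefore
$$\sum_{j:x_j\ne0}N_j\le CT\min\Big\{1,\frac{2K}{|J|}\Big\}\le CT\,\frac{3K}{K+|J|}=3CH.$$
Each modified column state has divergence at most $2\theta/H$, so the first change contributes at most $6C\theta=1/4$. Thus $F(N,\phi_J)\le1/2$. ∎

### C.3 Proof of Theorem 3.3

We first turn the learner into a procedure that outputs allocations.

**Lemma C.1.** *Under the assumption of Theorem 3.3, for every $\eta>0$ there is a randomized procedure that, given $\phi_J$, either fails or returns an allocation $N$ with $\|N\|_1\le5\cdot10^5\alpha T$. It runs in time polynomial in $H$, $\log(1/\eta)$ and the input size. With probability at least $1-\eta$, both of the following hold:*

1. *any returned allocation is feasible;*
2. *if $T^*(\phi_J)\le5000T$, the procedure does not fail.*

*Proof.* Choose $\delta$ to be a power of two such that $\Lambda=\log(1/\delta)$ is polynomial in $H$ and exceeds both $3$ and the threshold in Definition 2.1. Let $t_0=\lceil5\cdot10^4\alpha T\Lambda\rceil$.

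Consider a run of the learner on $\phi_J$, interrupted after $t_0$ samples. Let $p$ be the probability that it returns $\pi$, and let $\bar N_w$ be its expected number of queries to $w$. By Hoeffding's inequality, $O((SA)^2\log(SA/\eta))$ simulated runs give empirical means that satisfy, with probability at least $1-\eta$,
$$|\hat p-p|\le0.1,\qquad|\hat N_w-\bar N_w|\le t_0/(SA)\quad\text{for all }w.$$
The procedure fails if $\hat p<0.7$. Otherwise it returns $N_w=4(\hat N_w+t_0/(SA))/\Lambda$. The mass of this allocation is at most $8t_0/\Lambda\le5\cdot10^5\alpha T$. Assume from now on that the estimates are accurate.

If an allocation is returned, then $p\ge0.6$ and $N\ge4\bar N/\Lambda$. Under any alternative $\psi$, the interrupted run returns $\pi$ with probability at most $\delta$. The chain rule and data processing, as in [11, Lemma 1], give
$$\langle\bar N,\kappa(\phi_J,\psi)\rangle\ge p\Lambda-\log2\ge\Lambda/4.$$
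So $N$ is feasible.

If $T^*(\phi_J)\le5000T$, Markov's inequality gives $p\ge0.9-\delta\ge0.85$, and the procedure does not fail. ∎

The lemma also holds if correctness is required only on $\mathcal M^*$. Indeed, $\mathcal M^*$ is dense, $\mathrm{Alt}(\phi_J)$ is open, and the probability that an interrupted run returns $\pi$ is continuous in the model.

*The test.* Let $R=\log_2(2n)$ and $\eta=1/(4R)$, and start with $J=[n]$. Run the procedure on $\phi_J$, and reject if it fails. Otherwise remove from $J$ the set $L$ of Lemma 3.5 and repeat. Accept when $J$ is empty. There are at most $R$ rounds, so with probability at least $3/4$ the conclusions of Lemma C.1 hold in all of them. We work on this event.

If $\|B\|_{(K)}\le\lambda$, Lemma 3.4 shows that no round fails, and the test accepts.

Conversely, suppose that the test accepts. Then the removed sets partition $[n]$, and all returned allocations are feasible. Let $x\in\{-1,0,1\}^n$ attain $\|B\|_{(K)}$. Apply Lemma 3.5, with $C=5\cdot10^5\alpha$, to the restriction of $x$ to each removed set. The triangle inequality gives $\|B\|_{(K)}<4800\,C^{3/2}R\lambda$. This proves the theorem with $C_0=4800\,(5\cdot10^5)^{3/2}$. ∎

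### C.4 Proof of Theorem 3.2

**First statement.** We use the following consequence of [4, Theorem 2.5]. Under the exponential time hypothesis, for every $c'<1/2$, no polynomial-time algorithm approximates the $2\to4$ norm of an $n\times n$ matrix within a factor $\exp(\log^{c'}n)$. This is proved by a reduction from 3-SAT, so under rETH it covers randomized algorithms.

By duality, the $2\to4$ norm of a matrix is the $4/3\to2$ norm of its transpose. Stack that transpose on its negative and scale the largest absolute entry to $1$. Call the result $B$, with $m=2n$. Let $M=\max_{K\le n}K^{-3/4}\|B\|_{(K)}$. We claim that
$$M\le\|B\|_{4/3\to2}/\sqrt m\le M\log_2(2n).\tag{5}$$
The first inequality holds because a sign vector with at most $K$ nonzero entries has $\ell_{4/3}$ norm at most $K^{3/4}$.

For the second, let $\|x\|_{4/3}=1$. The $i$-th largest entry of $x$ is at most $i^{-3/4}$ in absolute value. The entries with ranks in $[2^r,2^{r+1})$ therefore contribute at most $2^{-3r/4}\|B\|_{(2^r)}\le M$ to $\|Bx\|_2/\sqrt m$. There are at most $\log_2(2n)$ such blocks.

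Suppose that an efficient $O(\exp(\log^cH))$-optimal algorithm exists. For every $K$, we have $m^{-1/2}\le\|B\|_{(K)}\le n$. Run the test of Theorem 3.3 for every $K$ and every power of two $\lambda\in[m^{-1/2},2n]$, using majority votes to make all errors unlikely. In all these runs $H=O(n^3)$.

For each $K$, the smallest accepted level $\lambda_K$ satisfies $\lambda_K/2\le\|B\|_{(K)}\le\rho\lambda_K$, with $\rho=\exp(O(\log^cn))$. By (5), this approximates the $2\to4$ norm within a factor $\exp(O(\log^cn))$ in polynomial time. Any $c'\in(c,1/2)$ gives a contradiction.

**Second statement.** We use the restricted isometry theorem for bounded orthonormal systems ([15]; [7, Theorem 12.31]). Suppose that the rows of $B\in[-1,1]^{m\times n}$ are i.i.d. with second moment matrix $I$, and that $m\ge C_1K\log^4n$ for a universal constant $C_1$. Then, with probability tending to one as $n\to\infty$, every $K$-sparse $x$ satisfies $\|Bx\|_2^2/m\le2\|x\|_2^2$.

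Given a graph on $v$ vertices, take two disjoint sets of $m=\lfloor v/2\rfloor$ vertices. Let $Y\in\{\pm1\}^{m\times m}$ record the edges between them, with $+1$ for an edge. Index the columns of $B$ by the $n=\binom m2$ pairs $\{i,i'\}$, and set
$$B_{u,\{i,i'\}}=Y_{ui}Y_{ui'}.$$
Let $k=\lfloor v^{1/2-\varepsilon}/3\rfloor$, $K=\binom k2$ and $\lambda=\lceil\sqrt{2K}\rceil$.

Without a planted clique, the rows of $B$ satisfy the assumptions above and $K\log^4n=o(m)$. Hence $\|B\|_{(K)}\le\lambda$ with probability $1-o(1)$.

With a planted clique, each of the two sets contains at least $k$ clique vertices with probability $1-o(1)$. Then $B$ contains a $k\times K$ block of ones, so
$$\frac{\|B\|_{(K)}^2}{\lambda^2}\ge\frac{kK^2}{m\lambda^2}=\Omega(m^{1/2-3\varepsilon}).$$

After stacking $B$ on $-B$, equation (1) gives $H=\Theta(m^2)$. An efficient $O(H^{1/12-\varepsilon})$-optimal algorithm would yield a test with
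$$\rho^2=O(m^{1/2-6\varepsilon}\log^2m)=o(m^{1/2-3\varepsilon}).$$
This test would detect the clique in polynomial time, with error probabilities at most $1/4+o(1)$. ∎

## D Algorithm analysis

### D.1 Proof of Lemma 4.2

Fix $z$ and $\psi$, and let $U=V_\psi-V_\phi$. Define
$$\mathrm{Lin}=\sum_wD^z_w(\nu'_w-\nu_w)f_\phi,\qquad X=\langle|D^z|,\kappa\rangle,\qquad Y=\langle E^z,\kappa\rangle.$$
By (3),
$$\mathrm{Adv}_\psi(z)+\Delta_z-\mathrm{Lin}=\gamma\sum_wD^z_w(\nu'_w-\nu_w)U.$$
Lemma B.1(d) gives $U(s)^2\le H^2\langle d^s,\kappa\rangle/2$, so $\sum_w|D^z_w|\,\nu_w(U^2)\le H^2Y/2$. By Lemma B.1(a) and Cauchy–Schwarz, the right-hand side above is at most $H\sqrt{XY}+2HX$ in absolute value. Since $H\sqrt{XY}\le\sqrt H(HX+Y)/2$, we obtain
$$\big|\mathrm{Adv}_\psi(z)+\Delta_z-\mathrm{Lin}\big|+HX\le\Delta_z\langle g,\kappa\rangle.\tag{6}$$

*First statement.* Suppose that $\langle N,\kappa\rangle\le1$. Lemma B.1(a) and Cauchy–Schwarz give $\mathrm{Lin}\le\Delta_z\sqrt{v_\phi(N)}+HX$. Also $\langle g,\kappa\rangle\le\max_wg_w/N_w$. By (6), $\mathrm{Adv}_\psi(z)\le\Delta_z(\Phi_\phi(N)-1)\le0$ for every $z$. Hence $\psi\notin\mathrm{Alt}(\phi)$.

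*Second statement.* Let $N=N^*+g/\varepsilon+\mathbf 1$, and suppose that $v:=\sum_wa^z_w/N_w>1+6\varepsilon$ for some $z$. Put
$$t_w=\frac{2(1+2\varepsilon)}{v\Delta_z}\cdot\frac{D^z_w}{N_w}.$$
Since $N_w\ge4H|D^z_w|/(\varepsilon\Delta_z)$, we have $|t_w|H\le\varepsilon$.

Define $\psi$ by tilting each pair $w$. Multiply its reward law by $1+t_w(r-\bar r_w)$, where $\bar r_w$ is its mean reward. Multiply its transition law by $1+t_w\gamma(V_\phi(s')-\nu_wV_\phi)$. Then $(\nu'_w-\nu_w)f_\phi=t_w\sigma_w^2$, and (4) gives $\kappa_w\le t_w^2\sigma_w^2/(2(1-\varepsilon))$. Consequently,
$$\mathrm{Lin}=(1+2\varepsilon)\Delta_z,\qquad\langle N,\kappa\rangle\le\frac{(1+2\varepsilon)^2}{(1-\varepsilon)v}<1.$$
In particular $\langle g,\kappa\rangle<\varepsilon$, so (6) yields $\mathrm{Adv}_\psi(z)>\varepsilon\Delta_z$. Thus $\psi$ is an alternative with $\langle N^*,\kappa\rangle<1$, which contradicts the feasibility of $N^*$. ∎

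### D.2 Correctness and stopping time

The next lemma applies to Algorithm 1 with any routines Design and Check. We call Check *sound* if it accepts $(\hat\phi,N)$ only when $\langle N,\kappa(\hat\phi,\psi)\rangle>1$ for all $\psi\in\mathrm{Alt}(\hat\phi)$.

**Lemma D.1.** *If Check is sound, the algorithm is $\delta$-correct. Suppose also that, whenever $\tilde\phi$ and $\hat\phi$ are $\zeta$-close to $\phi$:*

- *both models belong to $\mathcal M^*$;*
- *$N=\mathrm{Design}(\tilde\phi)$ satisfies $\|N\|_1\le M$;*
- *Check accepts $(\hat\phi,N')$ for all $N'\ge N$.*

*Then $\mathbb E_\phi[\tau_\delta]\le(1+\varepsilon)M\log(1/\delta)$ as soon as $\log(1/\delta)\ge\mathrm{poly}(S,A,M,1/M,1/\zeta,1/\varepsilon)$.*

*Proof.* Consider phase $i$ and condition on its counts $n_w$. There are at most $(1+\Lambda_i^2)^{SA(S+1)}$ possible models $\hat\phi$. By the method of types, each has probability at most $\exp(-\sum_wn_w\kappa_w(\hat\phi,\phi))$. By soundness, a wrong answer requires this sum to exceed $\beta_i$. The total error probability is therefore at most $\sum_ie^{-\Lambda_i}\le\delta$.

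Let $\Lambda=\log(1/\delta)$. Call a phase *bad* if it produces an empirical model that is not $\zeta$-close to $\phi$. By Hoeffding's inequality, phase $i$ is bad with probability at most $4SA(S+1)e^{-2\zeta^2\sqrt{\Lambda_i}}$, independently of earlier phases. For $\Lambda$ as in the statement, this is at most $\Lambda^{-3}$.

A phase that is not bad requests at most $\beta_iM+2SA(\sqrt{\Lambda_i}+1)\le\Lambda_i^2$ samples, so it reaches step 4 and stops. Every phase uses at most $2\Lambda_i^2$ samples. Therefore
$$\mathbb E_\phi[\tau_\delta]\le\beta_1M+2SA(\sqrt{\Lambda_1}+1)+\frac{2\Lambda_1^2}{\Lambda^3}+\sum_{i\ge2}\frac{2\Lambda_i^2}{\Lambda^{3(i-1)}}.$$
The last two terms are $O(1)$, and $\beta_1=\Lambda+O(S^2A\log\Lambda)$. The claim follows. ∎

We also need a stability property. The matrix $(I-\gamma P^\pi)^{-1}$, where $P^\pi$ is the transition matrix of $\pi$, has $\ell_\infty$ operator norm $H$. By the resolvent identity, the values, advantages, occupancy measures and variances of $\pi$ are Lipschitz in the model, with constants polynomial in $S,A,H$.

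Hence, for $\zeta$ inverse polynomial in $S,A,H,1/\Delta_{\min}$, every model that is $\zeta$-close to $\phi$ has unique optimal policy $\pi$ and gaps at least $\Delta_{\min}/2$. On this neighborhood, $a$ and $g$ are Lipschitz with constants polynomial in $S,A,H,1/\Delta_{\min}$.

### D.3 Proof of Theorem 4.1

Efficiency was shown in Section 4.2, and Check is sound by Lemma 4.2. Choose an inverse polynomial $\zeta$ such that, between any two models $\zeta$-close to $\phi$, the entries of $a$ differ by at most $\varepsilon/(SA)$ and those of $g$ by at most $1$. Their functions $v$ then differ by at most $\varepsilon$ on $\{N\ge\mathbf 1\}$.

Let $\tilde\phi$ and $\hat\phi$ be two such models, and let $N=\mathrm{Design}(\tilde\phi)$. Then
$$v_{\hat\phi}(N)\le\frac1{1+4\varepsilon}+\varepsilon\le(1-\varepsilon)^2,\qquad\max_w\frac{\hat g_w}{N_w}\le\varepsilon.$$
So Check accepts every $N'\ge N$.

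For any $N^*$ feasible for $\phi$, Lemma 4.2 shows that $(1+7\varepsilon)(N^*+g/\varepsilon+\mathbf 1)$ satisfies the constraints of (2). It follows that
$$\|N\|_1\le(1+4\varepsilon)(1+\varepsilon)(1+7\varepsilon)\Big(T^*(\phi)+\frac{\|g\|_1}\varepsilon+SA\Big)+\frac{\|g\|_1+2SA}\varepsilon.$$
We have $\|g\|_1\le20H^{5/2}\sum_z\Delta_z^{-1}$. Since $\Delta_z\le H$ and $A\ge2$, we also have $SA\le2H\sum_z\Delta_z^{-1}$. By Lemma B.3, the displayed bound is polynomial in the parameters, so Lemma D.1 gives the stated inequality. The ratio $O(AH^{7/2})$ follows from $\sum_z\Delta_z^{-1}\le32AH\,T^*(\phi)$. ∎

### D.4 Proof of Proposition 3.1

We may assume that $\varepsilon\le1/12$. Run Algorithm 1 with two different routines. Design takes an allocation that is feasible for $\tilde\phi$ and has mass at most $(1+\varepsilon)T^*(\tilde\phi)$, and multiplies it by $1+2\varepsilon$. Check accepts if $F(N,\hat\phi)>1$, so it is sound.

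Let $t=\min\{1/2,\ \varepsilon/(100T^*(\phi))\}$. By Lemma B.3, both $T^*(\phi)$ and its inverse are polynomially bounded. We can therefore choose an inverse polynomial $\zeta$ such that Lemma B.4 applies, with this $t$, to any two models $\zeta$-close to $\phi$.

For such models $\tilde\phi$ and $\hat\phi$, that lemma gives $1/T^*(\tilde\phi)\ge1/T^*(\phi)-9t$. Hence $T^*(\tilde\phi)\le(1+\varepsilon)T^*(\phi)$, and the design satisfies
$$\|N\|_1\le(1+2\varepsilon)(1+\varepsilon)^2\,T^*(\phi)\le2T^*(\phi).$$
A second application gives $F(N,\hat\phi)\ge1+2\varepsilon-18t\,T^*(\phi)>1$. By Lemma D.1, the strategy is $(1+2\varepsilon)(1+\varepsilon)^3$-optimal. Rescaling $\varepsilon$ completes the proof. ∎
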